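# A kinematic criterion for convergence of the convex fixed-point iteration at small Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Key words** contact mechanics, Coulomb friction, redundant contacts, successive approximations, Lyapunov function, second-order cone programming

**MSC (2020)** 70F40, 74M15, 90C25, 90C33

Acary, Cadoux, Lemaréchal and Malick reduce one time-step of frictional contact to an equation $s=F(s)$ for the sliding speeds, where evaluating $F$ means solving a convex program. They give a kinematic condition under which a solution exists for every load (applied forces and imposed velocities). We ask which kinematics make the iteration $s_{k+1}=F(s_k)$ *converge* for every load when friction is small. We answer this for three-dimensional systems in which each contact has its own friction coefficient and can slip in both tangent directions. Every mass matrix admits a friction bound guaranteeing convergence, for all loads and starting points, if and only if the contacts can be opened simultaneously and their normal and tangential velocities can be prescribed independently. Redundant contacts and continua of solutions are allowed. Failure occurs in very simple systems: for a homogeneous ball in a right-angled corner and each $\mu\in\,]0,1/\sqrt2[$, there is a load for which the solution is unique and the iteration started at $0$ tends to a cycle of period two.

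## 1 Introduction, motivations

In [ACLM11], the change of variables of [DSF98] is used to write the incremental Coulomb friction problem as a convex program depending on the vector $s$ of sliding speeds, together with an equation $s=F(s)$; see also [Cad09]. The data are a mass matrix $M$, a kinematic matrix $H$, friction coefficients $\mu^i$, and a pair $(f,w)$ of forces and imposed velocities, which we call the *load*. Theorem 5.1 of [ACLM11] guarantees a solution for every $M$ and every load, provided that no nonzero self-stress lies in the friction cones.

The computations in that paper use the iteration $s_{k+1}=F(s_k)$, so one may look for an algorithmic counterpart of this theorem. *For which matrices $H$ does the iteration converge for every load, as soon as friction is small?*

**Convergence at small friction.** For discretized elastic bodies, $H$ has full row rank, and contraction arguments give uniqueness at small friction; see [Has83, Lig12]. Rigid bodies usually have redundant contacts. The closest work in that setting is by Anitescu and Hart [AH04], who introduce iterations of the same kind for faceted cones. They state linear convergence to a unique velocity for sufficiently small friction, whenever the frictionless configuration can be disassembled.

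We keep the exact cone and ask for a friction bound independent of the load. In this setting, disassembly guarantees neither uniqueness (Example 2.2) nor convergence (§5.4). Moreover, convergence can hold without uniqueness, and uniqueness without convergence.

**Related algorithms.** The iteration is compared numerically with other solvers in [ABH18], and variants of it appear in recent simulators [CML24, BGM26]. In [SFAP26] it is replaced by a forward-backward-forward scheme, whose convergence is assessed empirically. We know of no previous necessary and sufficient condition for its convergence.

**Contributions and outline of the paper.** After recalling the problem in §2, we prove the following.

1. Suppose that the contacts can be opened simultaneously, and that normal and tangential velocities are kinematically independent. Then the iteration converges for every load, below an explicit friction bound depending only on $M$ and $H$ (§3). The proof uses a duality gap as a Lyapunov function.
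2. These conditions are necessary, if each contact can slip in both tangent directions and convergence is required for every $M$ and all small, possibly unequal, friction coefficients (§4).
3. For a class of redundancies that includes a bead in a corner, the iteration fails for *every* $M$ and *all* small friction coefficients, on an open set of loads depending on these data. It fails even at loads for which the solution is unique (§5).

## 2 The incremental problem and its fixed-point iteration

### 2.1 Notation and recalls

There are $m$ degrees of freedom and $n$ contacts, and $M$ is symmetric positive definite. We write $\langle x,y\rangle_M=x^\top My$, with associated norm $\|\cdot\|_M$. In an orthonormal frame at contact $i$, vectors are written $z^i=(z^i_N,z^i_T)\in\mathbb R\times\mathbb R^2$.

The block $H^i$ of $H\in\mathbb R^{3n\times m}$ consists of a normal row $N^i$ and two tangential rows $T^i$. Stacking them gives $N\in\mathbb R^{n\times m}$ and $T\in\mathbb R^{2n\times m}$. A set of contacts used as a superscript selects the corresponding rows. A *self-stress* is an element of $\operatorname{Ker}H^\top$.

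All the $\mu^i$ are positive. Set $D=\operatorname{diag}(\mu^i)$, $\bar\mu=\max_i\mu^i$, and
$$J(v)=\tfrac12v^\top Mv+f^\top v,\qquad c(v)=Nv+w_N,\qquad g^i(v)=\|T^iv+w^i_T\|.$$
For $s\in\mathbb R^n_+$, the convex program of [ACLM11] and the mapping $F$ are
$$v(s)=\arg\min\{J(v):\ c(v)+Ds\ge Dg(v)\},\qquad F(s)=g(v(s)).\tag{2.1}$$
We study the iteration
$$v_{k+1}=v(s_k),\qquad s_{k+1}=g(v_{k+1})=F(s_k).\tag{2.2}$$
With $u=Hv+w$, the optimality conditions of (2.1) are
$$\begin{cases}Mv+f=H^\top r,\\ 0\le r_N\ \perp\ c(v)+D(s-g(v))\ge0,\\ \|r^i_T\|\le\mu^ir^i_N,\quad r^i_T\cdot u^i_T=-\mu^ir^i_N\,g^i(v)\quad\text{for all }i.\end{cases}\tag{2.3}$$
They always imply $v=v(s)$. The *incremental problem* is (2.3) with $s=g(v)$, in which case the last two lines are the Signorini and Coulomb laws.

We use the following facts from [ACLM11, Lemmas 3.5 and 4.2, Prop. 4.5, Thms 3.6 and 4.6]. Suppose that
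$$c(v)>Dg(v)\quad\text{componentwise, for some }v.\tag{2.4}$$
Then $v(\cdot)$ is defined and continuous on $\mathbb R^n_+$, and each $v(s)$ satisfies (2.3) for some $r$. Furthermore, $F$ has a fixed point, and every fixed point gives a solution of the incremental problem.

### 2.2 Kinematic assumptions

Our criterion has two parts. The first says that all contacts can be opened at once:
$$N\hat v>0\quad\text{componentwise, for some }\hat v.\tag{2.5}$$
The second says that normal and tangential velocities can be prescribed independently:
$$\operatorname{Im}H=\operatorname{Im}N\times\operatorname{Im}T.\tag{2.6}$$
We then say that the kinematics is *split*. Neither $N$ nor $T$ needs to have independent rows.

**Lemma 2.1** (Split kinematics) *The following are equivalent: (i) (2.6) holds; (ii) there is a matrix $P$ with $TP=T$ and $NP=0$; (iii) $\operatorname{Im}N^\top\cap\operatorname{Im}T^\top=\{0\}$. Moreover, (2.5) and (2.6) imply (2.4) for all $w$ and all friction coefficients.*

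*Proof.* Both (i) and (ii) mean that $\operatorname{Ker}N+\operatorname{Ker}T=\mathbb R^m$, which is equivalent to (iii) by taking orthogonal complements. For the last statement, take a large multiple of $\hat v-P\hat v$. ∎

By (iii), the kinematics is split exactly when the normal part of every self-stress is itself a self-stress.

**Example 2.2** (A continuum of solutions) A particle lies on the seam between two belts running in opposite directions. Take
$$M=H^1=H^2=I_3,\qquad f=(1,0,0),\qquad w^1=-w^2=(0,1,0),\qquad \mu^1=\mu^2=\mu<1.$$
Then (2.5) and (2.6) hold. For each $\lambda\in[0,1]$, a solution is
$$v=(0,\mu(1-2\lambda),0),\qquad r^1=\lambda(1,-\mu,0),\qquad r^2=(1-\lambda)(1,\mu,0).$$
Thus $F$ has a segment of fixed points. It is not a contraction in any metric, however small $\mu$ is.

## 3 Convergence for split kinematics

Throughout this section, (2.5) and (2.6) hold. We write $c_k=c(v_k)$, choose an impulse $r_k$ associated with $v_k=v(s_{k-1})$ in (2.3), and denote its normal part by $\lambda_k$.

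### 3.1 Preliminary results

Operator norms refer to $\|\cdot\|_M$ on $\mathbb R^m$ and to Euclidean norms elsewhere. Call a set $I$ of contacts *independent* if $N^I$ maps $\operatorname{Ker}T$ onto $\mathbb R^I$. For such a set, let $G_Ib$ be the element $h\in\operatorname{Ker}T$ of least $M$-norm with $N^Ih=b$. Define
$$\chi=\max_{I\text{ independent}}\|G_I\|,\qquad q=\bar\mu\,\chi\,\|T\|.\tag{3.1}$$
For any set $E$ of contacts, introduce the polyhedral cone
$$\mathcal B_E=\operatorname{Im}N+\{b\in\mathbb R^n_+:\ b^E=0\}.$$
By (2.5), $\mathcal B_\emptyset=\mathbb R^n$. The next lemma is a classical sensitivity result (see [Yen95]); we prove it to identify the constant.

**Lemma 3.1** (Projection with frozen slip) *Fix $a,\bar v\in\mathbb R^m$ and $E$. For $b\in\mathcal B_E$, the set*
$$\{y:\ Ty=T\bar v,\ \ Ny+b\ge0,\ \ (Ny+b)^E=0\}$$
*is nonempty. The $M$-projection $y(b)$ of $a$ onto it satisfies $\|y(b)-y(b')\|_M\le\chi\|b-b'\|$ for $b,b'\in\mathcal B_E$.*

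*Proof.* The set is nonempty because $N(\operatorname{Ker}T)=\operatorname{Im}N$. The projection is characterized by feasibility and by
$$\langle y-a,h\rangle_M=\nu\cdot Nh\quad\text{for all }h\in\operatorname{Ker}T,$$
where $\nu$ vanishes on inactive constraints and $\nu^i\ge0$ for $i\notin E$. By Carathéodory's theorem, $\nu$ can be chosen with independent support.

Fix an independent set $I$, and take $\nu$ supported in $I$. The last equation, together with $Ty=T\bar v$ and $(Ny+b)^I=0$, determines $(y,\nu)$ as an affine function of $b$. The linear part of $y$ is $-G_Ib^I$. The remaining conditions hold on a closed polyhedron of values of $b$.

These finitely many polyhedra cover the convex set $\mathcal B_E$, and $y(\cdot)$ is $\chi$-Lipschitz on each. Subdividing the segment $[b,b']$ gives the result. ∎

**Lemma 3.2** (Two consecutive steps) *For $k\ge1$,*
$$(\lambda_{k+1}-\lambda_k)\cdot c_k\le-\|v_{k+1}-v_k\|_M^2.$$

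*Proof.* Let $h=v_{k+1}-v_k$, so that $\|h\|_M^2=(r_{k+1}-r_k)\cdot Hh$. By the last line of (2.3) and the Cauchy–Schwarz inequality, the tangential part of this product is at most $-(\lambda_{k+1}-\lambda_k)\cdot D(s_{k+1}-s_k)$. Hence
$$\|h\|_M^2\le(\lambda_{k+1}-\lambda_k)\cdot\big[c_{k+1}+D(s_k-s_{k+1})\big]-(\lambda_{k+1}-\lambda_k)\cdot c_k.$$
The bracket is nonnegative and orthogonal to $\lambda_{k+1}$, so the first term on the right is nonpositive. ∎

### 3.2 A Lyapunov function

Freeze the slip velocities of $v_k$ and solve the resulting frictionless problem:
$$y_k=\arg\min\{J(y):\ Ty=Tv_k,\ c(y)\ge0\}.$$
The duality gap of $\lambda_k$ in this problem is
$$\Gamma_k=J(y_k)-J(v_k)+\lambda_k\cdot c_k.$$

**Proposition 3.3** (Decrease of the gap) *For $k\ge1$,*
$$0\le\Gamma_{k+1}\le\Gamma_k-\big(\tfrac12-q\|P\|\big)\|v_{k+1}-v_k\|_M^2.$$

*Proof.* From (2.3),
$$\nabla J(v_k)\cdot h=\lambda_k\cdot Nh\quad\text{for all }h\in\operatorname{Ker}T.\tag{3.2}$$
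Convexity gives $J(y_k)-J(v_k)\ge\lambda_k\cdot(c(y_k)-c_k)\ge-\lambda_k\cdot c_k$. Thus $\Gamma_k\ge0$.

Now let $h=v_{k+1}-v_k$. The point $y_k+Ph$ is feasible in the problem defining $y_{k+1}$. By convexity, and then optimality of $y_{k+1}$,
$$J(y_{k+1})-J(y_k)\le\nabla J(y_{k+1})\cdot(y_{k+1}-y_k)\le\nabla J(y_{k+1})\cdot Ph.$$
Since $h-Ph\in\operatorname{Ker}T$ and $NP=0$, (3.2) also gives
$$J(v_{k+1})-J(v_k)=\nabla J(v_{k+1})\cdot Ph+\lambda_{k+1}\cdot(c_{k+1}-c_k)-\tfrac12\|h\|_M^2.$$
Subtract these relations and apply Lemma 3.2:
$$\begin{aligned}\Gamma_{k+1}-\Gamma_k&\le\langle y_{k+1}-v_{k+1},Ph\rangle_M+\tfrac12\|h\|_M^2+(\lambda_{k+1}-\lambda_k)\cdot c_k\\&\le\langle y_{k+1}-v_{k+1},Ph\rangle_M-\tfrac12\|h\|_M^2.\end{aligned}$$

Finally, use Lemma 3.1 with $a=-M^{-1}f$, $\bar v=v_{k+1}$ and $E=\emptyset$. We have $y_{k+1}=y(w_N)$. By (3.2) and the second line of (2.3), we also have $v_{k+1}=y(w_N+D(s_k-s_{k+1}))$. Therefore
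$$\|y_{k+1}-v_{k+1}\|_M\le\chi\bar\mu\|s_{k+1}-s_k\|\le q\|h\|_M,$$
and the result follows. ∎

**Theorem 3.4** (Convergence) *Assume (2.5), (2.6) and*
$$\bar\mu\,\chi\,\|T\|\max\{1,\|P\|\}<\tfrac12.\tag{3.3}$$
*For every load and every $s_0\ge0$, the sequence $(s_k)$ converges to a fixed point of $F$, and $(v_k)$ converges to the velocity of a solution of the incremental problem. For all sufficiently large $k$,*
$$\|s_{k+1}-s_k\|\le q\,\|s_k-s_{k-1}\|.\tag{3.4}$$
*If $w_N\in\operatorname{Im}N$, then (3.4) holds for every $k\ge1$.*

*Proof.* Proposition 3.3 gives $\sum_k\|v_{k+1}-v_k\|_M^2<\infty$. Hence
$$b_k:=w_N+D(s_{k-1}-s_k)\longrightarrow w_N.$$
Let $E_k$ be the support of $\lambda_k$. By (2.3), $b_k\in\mathcal B_{E_k}$. The cones $\mathcal B_E$ are closed and finite in number, so $w_N\in\mathcal B_{E_k}$ for all large $k$. If $w_N\in\operatorname{Im}N$, this holds for every $k\ge1$.

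For such a $k$, apply Lemma 3.1 with $a=\bar v=v_k$ and $E=E_k$. Then $y(b_k)=v_k$, and the point $y=y(w_N)$ satisfies
$$Ty=Tv_k,\qquad0\le\lambda_k\perp c(y)\ge0,\qquad\|y-v_k\|_M\le\chi\bar\mu\|s_k-s_{k-1}\|.$$
In particular $g(y)=s_k$. Consequently, $(y,r_k)$ satisfies (2.3) with $s=s_k$ and with $f$ replaced by $f+M(v_k-y)$.

Thus $v_{k+1}$ and $y$ are the $M$-projections, onto the same convex set, of two points at distance $\|y-v_k\|_M$. Projections are nonexpansive, so
$$\|s_{k+1}-s_k\|=\|g(v_{k+1})-g(y)\|\le\|T\|\,\|y-v_k\|_M\le q\|s_k-s_{k-1}\|.$$
Since $q<1$, the sequence $(s_k)$ converges. Lemma 2.1 and the facts recalled in §2.1 complete the proof. ∎

The proof applies unchanged to planar systems.

## 4 Necessity of the criterion

We now assume that each contact can slip in both tangent directions:
$$\operatorname{rank}T^i=2\quad\text{for all }i.\tag{4.1}$$

### 4.1 Preliminary results

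**Lemma 4.1** (A motion transverse to a self-stress) *Assume that (4.1) holds and (2.6) fails. Then there are a set $S$ of contacts, a self-stress $\ell$ supported in $S$ with $N^\top\ell_N\ne0$, and $x\in\mathbb R^m$ such that*
$$N^ix=0,\qquad T^ix\ne0,\qquad T^ix\cdot\ell^i_T=0\qquad\text{for all }i\in S.$$

*Proof.* Write $\mathcal N_S=\operatorname{Im}(N^S)^\top$. By Lemma 2.1, we can choose a minimal set $S$ with $\mathcal N_S\cap\operatorname{Im}(T^S)^\top\ne\{0\}$. Among the vectors $\ell_T$ supported in $S$ and satisfying
$$0\ne T^\top\ell_T\in\mathcal N_S,\tag{4.2}$$
choose one whose support $B$ contains as few contacts as possible. Complete it to a self-stress $\ell$ supported in $S$; then $N^\top\ell_N\neq0$. Set
$$\mathcal U=\mathcal N_S+\operatorname{span}\{(T^k)^\top\ell^k_T:\ k\in B\}.$$
By (4.2), $\dim(\mathcal U/\mathcal N_S)\le|B|-1$.

We claim that $\mathcal U$ contains none of the planes $\operatorname{Im}(T^i)^\top$, $i\in S$. Granting this, $\mathcal U^\perp$ is not covered by the finitely many subspaces $\operatorname{Ker}T^i$, $i\in S$, and any $x\in\mathcal U^\perp$ outside them has the required properties. Suppose then that $\operatorname{Im}(T^i)^\top\subset\mathcal U$ for some $i\in S$.

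If $|B|=1$, this plane lies in $\mathcal N_S$, so $S$ contains some $k\ne i$. The subspace $\mathcal N_{S\setminus\{k\}}$ has codimension at most one in $\mathcal N_S$, and therefore meets the plane nontrivially. This contradicts the minimality of $S$.

If $|B|\ge2$, put $B'=B\setminus\{i\}$ and define a linear map into $\mathcal U$ by
$$\Psi(z,\zeta)=(T^i)^\top z+\sum_{k\in B'}\zeta_k(T^k)^\top\ell^k_T,\qquad(z,\zeta)\in\mathbb R^2\times\mathbb R^{B'}.$$
The space $\mathcal Z=\Psi^{-1}(\mathcal N_S)$ has dimension $d\ge3+|B'|-|B|$. By (4.2), $\Psi$ does not vanish identically on $\mathcal Z$.

The projection $(z,\zeta)\mapsto\zeta$ is injective on $\mathcal Z$, since otherwise (4.2) would have a solution supported at the single contact $i$. Gaussian elimination therefore gives a basis of $\mathcal Z$ in which each vector has at least $d-1$ zero coordinates $\zeta_k$. One basis vector has a nonzero image under $\Psi$. It provides a solution of (4.2) supported on at most
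$$1+|B'|-(d-1)\le|B|-1$$
contacts, a contradiction. ∎

The next lemma constructs, at one contact, two sliding states with prescribed differences. The symbol $\wedge$ denotes the determinant in $\mathbb R^2$.

**Lemma 4.2** (Two sliding states) *Let $X,Y\in\mathbb R^3$ satisfy $X_N\ne0$ and*
$$X_T\cdot Y_T<-\tfrac12X_NY_N<\tfrac12\big(X_T\cdot Y_T+|X_T\wedge Y_T|\big).\tag{4.3}$$
*Then there are $\mu\in\,]0,|X_N|/\|X_T\|]$, unit vectors $t_\pm\in\mathbb R^2$ and positive numbers $\alpha_\pm,\lambda_\pm$ such that*
$$u_\pm=\big(\mu(\alpha_\pm-\alpha_\mp),\ \alpha_\pm t_\pm\big),\qquad r_\pm=\lambda_\pm(1,-\mu t_\pm)\tag{4.4}$$
*satisfy $u_+-u_-=X$ and $r_+-r_-=Y$.*

*Proof.* Note that (4.3) forces $X_T\ne0$. Rotate a unit vector $t$ through the angle $\pi/4$, starting from the direction of $X_T$ and turning towards the side of $Y_T$. The product $(X_T\cdot t)(Y_T\cdot t)$ passes from the left member of (4.3) to the right member. Hence, for every small $\phi>0$, there is a unit vector $t$ with
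$$(X_T\cdot t)(Y_T\cdot t)=-\tfrac12X_NY_N\cos^2\phi,\qquad|X_T\cdot t|\ge\|X_T\|/\sqrt2.$$
Choose its sign so that $\mu:=X_N\cos\phi/(2X_T\cdot t)$ is positive. Then $\mu$ satisfies the stated bound, and $Y_T\cdot t=-\mu Y_N\cos\phi$.

Let $t'$ be a unit vector orthogonal to $t$. The product
$$(X_T\cdot t')(Y_T\cdot t')=X_T\cdot Y_T+\tfrac12X_NY_N\cos^2\phi$$
has a negative limit as $\phi\to0$. We can therefore orient $t'$ so that $X_T\cdot t'$ and $-Y_T\cdot t'$ are positive and bounded away from zero. Set $t_\pm=\cos\phi\;t\pm\sin\phi\;t'$ and
$$\alpha_\pm=\frac12\Big(\frac{X_T\cdot t'}{\sin\phi}\pm\frac{X_T\cdot t}{\cos\phi}\Big),\qquad\lambda_\pm=-\frac1{2\mu}\Big(\frac{Y_T\cdot t'}{\sin\phi}\pm\frac{Y_T\cdot t}{\cos\phi}\Big).$$
These numbers are positive for small $\phi$. Substituting in (4.4) gives the differences $X$ and $Y$. ∎

### 4.2 Building a cycle

**Proposition 4.3** (Cycles at arbitrarily small friction) *Assume that (2.5) and (4.1) hold and (2.6) fails. There is a mass matrix $M$ with the following property. For every $\mu_0>0$, there are coefficients $\mu^i\in\,]0,\mu_0]$, a load, and points $s_+\ne s_-$ such that $F(s_+)=s_-$ and $F(s_-)=s_+$.*

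*Proof.* Take $S,\ell,x$ from Lemma 4.1. By (2.5), no row of $N$ vanishes. We can thus choose $\xi\in\mathbb R^m$ with
$$N^i\xi\ne0\quad(i\in S),\qquad\eta:=\ell_N\cdot N\xi>0.$$
Since $T^ix\ne0$, there is a purely tangential $\rho$, supported in $S$, such that for $i\in S$
$$T^ix\cdot\rho^i_T=-T^i\xi\cdot\ell^i_T-\tfrac12(N^i\xi)\ell^i_N-\frac{\eta}{4|S|},\qquad|T^ix\wedge\rho^i_T|>|(N^i\xi)\ell^i_N|+\eta.$$
Put $a=H^\top\rho$. Because $\ell$ is a self-stress, $\sum_iT^i\xi\cdot\ell^i_T=-\eta$, and so $a\cdot x=\eta/4>0$. The matrix
$$M=\frac{aa^\top}{a\cdot x}+I-\frac{xx^\top}{\|x\|^2}$$
is therefore positive definite, and $Mx=H^\top\rho$.

Subtract from $\xi$ its $M$-projection onto $\operatorname{Ker}H^S$. This leaves $H^S\xi$ unchanged and gives $M\xi=H^\top\rho'$ for some $\rho'$ supported in $S$. For $\varepsilon>0$, set
$$v_-=0,\qquad v_+=x+\varepsilon\xi,\qquad X=Hv_+,\qquad Y=\varepsilon^{-1}\ell+\rho+\varepsilon\rho'.$$
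Then $Mv_+=H^\top Y$. For $i\in S$, we have $X^i_N=\varepsilon N^i\xi\ne0$ and, as $\varepsilon\to0$,
$$X^i_NY^i_N\to(N^i\xi)\ell^i_N,\qquad X^i_T\cdot Y^i_T\to-\tfrac12(N^i\xi)\ell^i_N-\frac\eta{4|S|}.$$
Moreover, $|X^i_T\wedge Y^i_T|$ tends to $+\infty$ if $\ell^i_T\ne0$, and to $|T^ix\wedge\rho^i_T|$ otherwise. Thus (4.3) holds for small $\varepsilon$. Lemma 4.2 provides states $(u^i_\pm,r^i_\pm)$ and coefficients $\mu^i=O(\varepsilon)$. Fix $\varepsilon$ so that these are at most $\mu_0$.

For $i\in S$, put $w^i=u^i_-$. For $i\notin S$, put $\mu^i=\mu_0$, $r^i_\pm=0$ and $w^i=(\Lambda,0)$, with $\Lambda$ large. Finally, let $f=H^\top r_-$ and $s_\pm=g(v_\pm)$.

By (4.4), the pair $(v_\pm,r_\pm)$ satisfies (2.3) with $s=s_\mp$. Hence $F(s_\mp)=s_\pm$. The two points differ because $2\mu^i(s^i_+-s^i_-)=X^i_N\ne0$ for $i\in S$. ∎

**Theorem 4.4** (Main result) *For a three-dimensional system satisfying (4.1), the following are equivalent.*

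*(i) For every mass matrix $M$, there is $\mu_0>0$ such that the iteration (2.2) is well defined and converges, for all coefficients $\mu^i\in\,]0,\mu_0]$, all loads $(f,w)$ and all $s_0\ge0$.*

*(ii) The kinematic conditions (2.5) and (2.6) hold.*

*Proof.* Theorem 3.4 shows that (ii) implies (i). If (2.5) fails, Gordan's theorem gives a nonzero $\lambda\ge0$ with $N^\top\lambda=0$. For $w_N=-\lambda$, no $v$ satisfies $c(v)\ge0$, so $F(0)$ is undefined. If (2.5) holds and (2.6) fails, apply Proposition 4.3. ∎

### 4.3 Comments on the assumptions

Assumption (4.1) cannot simply be removed. Take $m=n=1$, $N>0$ and $T\ne0$, as in the Painlevé example of [ACLM11]. Then (2.6) fails. For small $\mu$, however, the feasible set of (2.1) is a half-line whose endpoint is Lipschitz in $s$, with constant $\mu/(N-\mu\|T\|)$. Hence $F$ is a contraction for small $\mu$.

Under (2.5), the existence condition (2.4) holds for every $w$ as soon as $\mu^i\|T^i\hat v\|<N^i\hat v$ for all $i$. The cycles of Proposition 4.3 thus occur in problems that have solutions.

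That proposition uses a specially chosen mass matrix and starting point, and possibly unequal friction coefficients. The next section removes these restrictions for a common kind of redundancy.

## 5 Illustrations and discussion

### 5.1 Bodies with flat interfaces

Conditions (2.5) and (2.6) hold when $H$ has full row rank. They also hold for many highly redundant systems.

Consider rigid bodies whose adjacency graph is a tree rooted at the ground. Suppose that each interface consists of any number of coplanar contact points, with the normal $e$ of their plane. The relative rigid motions $(V,\omega)$ at the interfaces, taken at an origin in each plane, are independent coordinates. At a point $p$ of an interface, the relative velocity $V+\omega\times p$ has normal part $V_Ne+\omega_T\times p$ and tangential part $V_T+\omega_Ne\times p$.

These parts involve disjoint coordinates, so the kinematics is split. Taking $V=e$ and $\omega=0$ at every interface gives (2.5). Theorem 3.4 therefore covers a table with any number of legs, or a stack of boxes. When $w=0$, the estimate (3.4) holds from the first step.

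### 5.2 An oblique self-stress: reduction to a tent map

Let $M$ be arbitrary. We assume that, for some set $S$ of contacts and some $j\in S$,
$$\text{the self-stresses supported in $S$ form a line }\mathbb R\ell,\quad\text{with }\ell^j_N\ne0\text{ and }\ell^j_T\ne0.\tag{5.1}$$
This happens when a free rigid body touches external objects at two distinct points, and the chord joining them is neither normal nor tangent at one of them.

Put $S'=S\setminus\{j\}$, $\mathcal V=\operatorname{Ker}H^{S'}$ and $\gamma=\|\ell^j_T\|/|\ell^j_N|$. By (5.1), $H^{S'}$ is onto and $H^j\mathcal V=(\ell^j)^\perp$. Choose the second tangent axis $e_2$ at contact $j$ along $-\ell^j_T/\ell^j_N$. Then $z=T^jv$ ranges over $\mathbb R^2$ as $v$ ranges over $\mathcal V$, and $N^jv=\gamma z_2$.

Define a symmetric positive definite $2\times2$ matrix $A$ and a number $\kappa$ by
$$z^\top Az=\min\{\|v\|_M^2:\ v\in\mathcal V,\ T^jv=z\},\qquad\kappa=\gamma/\mu^j.$$
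We will choose the load so that the contacts in $S'$ stick and those outside $S$ are open. Problem (2.1) will then reduce, with $\sigma=s^j$, to
$$\min\Big\{\frac\varepsilon2z^\top Az-p\cdot z:\ \|z\|\le\kappa z_2+\sigma-1\Big\}.\tag{5.2}$$
Let $\Phi_\varepsilon(\sigma)$ be the norm of its solution.

**Lemma 5.1** (Tent map) *Let $\kappa>1$ and $-\pi/2<\vartheta<\arcsin(1/\kappa)$. Set*
$$p=(\cos\vartheta,\ \sin\vartheta-\kappa),\qquad a_+=\frac1{1-\kappa\sin\vartheta},\qquad a_-=a_++\frac2{\kappa^2-1}.$$
*Then $\Phi_\varepsilon(1)=0$. For every $R>1$, as $\varepsilon\to0$, $\Phi_\varepsilon$ converges in $C^1[0,1]$ and in $C^1[1,R]$ to*
$$\Phi_0(\sigma)=\max\{a_-(1-\sigma),\ a_+(\sigma-1)\}.$$

*Proof.* Let $t$ be a unit vector and $z=\frac{\sigma-1}{1-\kappa t_2}\,t$, with a nonnegative coefficient. The constraint of (5.2) is active at $z$, and $t$ is a subgradient of the norm there. Thus $z$ is optimal if, for some $\lambda>0$,
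$$\varepsilon Az+\lambda(t-\kappa e_2)=p.\tag{5.3}$$
Put $\delta=1-\kappa\sin\vartheta$ and $\nu=(\kappa^2-1)/(\kappa^2-1+2\delta)$. Direct computation shows that $t^+=\kappa e_2+p$ and $t^-=\kappa e_2+\nu p$ are unit vectors, with
$$1-\kappa t^+_2=\delta=1/a_+,\qquad1-\kappa t^-_2=-\nu\delta=-1/a_-.$$
They solve (5.3) for $\varepsilon=0$, with $\lambda=1$ and $\lambda=1/\nu$ respectively.

View (5.3) as an equation for $\lambda$ and the angle of $t$. Its only parameter is $\varepsilon(\sigma-1)$. At both solutions, its Jacobian has columns $t-\kappa e_2$ and $\lambda t^\perp$, which are independent because $1-\kappa t_2\ne0$. The implicit function theorem gives two smooth branches. Use the one through $t^+$ for $\sigma\ge1$, and the one through $t^-$ for $\sigma\le1$. ∎

### 5.3 Uniqueness without convergence

**Theorem 5.2** (Failure for every mass matrix) *Assume (5.1), and let $M$ and the positive friction coefficients be such that*
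$$\gamma/\mu^j>\max\{\sqrt2,\ |A_{12}|/A_{11}\}.\tag{5.4}$$
*There is a load satisfying (2.4) for which the incremental problem has exactly one solution $(v,r)$, while the iteration started at $s_0=0$ tends to a cycle of period two. For all sufficiently close loads, the iteration started at $0$ also fails to converge.*

*Proof.* **Step 1: choice of $p$.** As $\vartheta$ increases, the product $a_+a_-$ increases from $1/(\kappa^2-1)<1$ to $+\infty$. Where it equals one, $a_+<1<a_-$. Choose $\vartheta$ slightly below that value, so that
$$a_+<1<a_-,\qquad a_+a_-<1.$$
In particular $\vartheta<0$, so $0<p_1\le1$ and $p_2<-\kappa$.

**Step 2: fixed points of $\Phi_\varepsilon$.** At a fixed point $\sigma=\|z\|$, the constraint in (5.2) gives $\kappa z_2\ge1$. The optimality conditions are (5.3), with $t=z/\sigma$, $\lambda\ge0$ and $\lambda(\kappa z_2-1)=0$. If $\lambda=0$, then
$$\varepsilon z_2\det A=A_{11}p_2-A_{12}p_1<0$$
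by (5.4), which is impossible. Hence $t_2=1/(\kappa\sigma)$.

Multiply (5.3) by $\tau=(\kappa-t_2,t_1)$ to obtain $\varepsilon\sigma\,\tau\cdot At=\tau\cdot p$. At $t=(\pm1,0)$, the numbers
$$\tau\cdot At=\pm\kappa A_{11}+A_{12}\qquad\text{and}\qquad\tau\cdot p=\kappa p_1\pm p_2$$
are nonzero and have opposite signs. Thus $t_2$ is bounded away from zero, and all fixed points lie in an interval $[0,R]$ independent of $\varepsilon$. We may take $R>a_-$.

By Lemma 5.1, for small $\varepsilon$, $\Phi_\varepsilon$ decreases to zero on $[0,1]$ and has slope less than one on $[1,R]$. It therefore has exactly one fixed point.

**Step 3: the cycle.** Choose $\beta$ with $a_+(a_--1)<\beta<1-1/a_-$, and set $I=[0,\beta]$. Then
$$\Phi_0(I)\subset\,]1,R[,\qquad\Phi_0^2(I)\subset\,]0,\beta[,\tag{5.5}$$
and the second iterate $\Phi_0^2$ has slope $-a_+a_-$ on $I$. Fix $\varepsilon$ small enough that Step 2 applies, (5.5) holds for $\Phi_\varepsilon$, and $\Phi_\varepsilon^2$ is a contraction of $I$. The orbit of $0$ then tends to a cycle of period two.

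**Step 4: the other contacts.** For a large $\Lambda$, take
$$f=-\frac1\varepsilon(T^j)^\top p+\Lambda\sum_{i\in S'}(N^i)^\top,\qquad w^i=\begin{cases}(-\mu^j,0)&i=j,\\0&i\in S',\\(\Lambda,0)&i\notin S.\end{cases}\tag{5.6}$$
Choose $v'\in\mathcal V$ with $H^jv'=(\gamma,e_2)$, and recall that $\gamma>\mu^j$. To obtain (2.4), take $v$ with $H^iv=(1,0)$ on $S'$, add a large multiple of $v'$, and then take $\Lambda$ large.

Consider loads within distance one of (5.6), and parameters $s\ge0$ with $s^j\le R$ and $s^{S'}=0$. In (2.1), drop the constraints outside $S$ and replace those in $S'$ by $u^i=0$. The term in $\Lambda$ is constant on the feasible set of this reduced program. Its equality constraints are independent, and $v'$ is a direction of strict feasibility. Hence its solution is continuous in $(s^j,f,w)$. This solution and its multipliers $r^j$ and $r^i-(\Lambda,0)$, $i\in S'$, are bounded independently of $\Lambda$.

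For large $\Lambda$, the impulses in $S'$ thus lie inside their cones, and the dropped constraints hold strictly. Setting $r^i=0$ outside $S$ gives (2.3). So the reduced solution is $v(s)$, and $F^i(s)=0$ on $S'$.

For the load (5.6), the reduced program is (5.2). Thus $F(s)$ depends only on $s^j$, and $F^j(s)=\Phi_\varepsilon(s^j)$. Step 3 gives the announced cycle. For nearby loads, the inclusions (5.5) persist by continuity, so $s^j_k$ still alternates between $I$ and $]1,R[$.

**Step 5: uniqueness.** Let $(v,r)$ be any solution for the load (5.6), and put $\Sigma=\sum_{i\notin S}r^i_N$. Multiply $Mv+f=H^\top r$ by $v$. Since $r\cdot u\le0$, and $N^iv\ge0$ on $S'$,
$$\|v\|_M^2-\varepsilon^{-1}p\cdot T^jv+\Lambda\Sigma\le\mu^jr^j_N.$$
Multiplying instead by $v'$ gives
$$(\gamma-\mu^j)\,r^j_N\le C(1+\|v\|_M+\Sigma),$$
with $C$ independent of $\Lambda$. For large $\Lambda$, these two inequalities bound $v$, $\Sigma$ and $r^j$ uniformly. Since $H^{S'}$ is onto, they also bound $r^i-(\Lambda,0)$ for $i\in S'$.

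Increasing $\Lambda$ if necessary, every solution therefore sticks on $S'$ and has $r^i=0$ outside $S$. It solves the reduced program with $s^j=g^j(v)$, which must be the unique fixed point of $\Phi_\varepsilon$. This determines $v$.

Two associated impulses differ by a multiple of $\ell$. At the sliding contact $j$, they also differ by a multiple of $(1,-\mu^jt)$. As $\gamma\ne\mu^j$, they coincide. Existence follows from (2.4). ∎

**Remark 5.3** (Damping) No fixed damping factor $\theta\in\,]0,1]$ restores convergence for all loads. Take $\vartheta$ close to $\arcsin(1/\kappa)$, $R=2$ and $\varepsilon$ small. The map $(1-\theta)\,\mathrm{id}+\theta\Phi_\varepsilon$ sends $1$ to $1-\theta$, with slope below $-2$ on $[1-\theta,1]$ and above $2$ on $[1,1+\theta]$. The image of each interval covers both, so this map has periodic orbits of every period [BC92, Ch. II]. Step 4 realizes it as the $j$-th component of $s\mapsto(1-\theta)s+\theta F(s)$.

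### 5.4 A bead in a corner

Take a homogeneous ball touching a floor and a vertical wall, and let $j$ be the wall contact. The chord between the contact points makes an angle $\pi/4$ with both normals, so $\gamma=1$. Reflection in the plane through the centre and the two contact points gives $A_{12}=0$. Condition (2.5) holds, and Theorem 5.2 applies for every $\mu<1/\sqrt2$. The load (5.6) corresponds to a wall advancing towards the ball.

For the value $\mu=0.3$ used in the experiments of [ACLM11], one may take $a_+=0.9$, which gives $a_-\approx1.098$. In the limit $\varepsilon\to0$, the unique solution has sliding speed about $0.523$. The iterates approach the alternating values $0.044$ and $1.049$.

## Conclusion

For three-dimensional contacts that can slip in both tangent directions, load-independent convergence at small friction, for every mass matrix, is decided by two linear conditions on $H$. The contacts must be able to open simultaneously, and no nonzero generalized force may be produced both by normal reactions and by tangential ones. Flat interfaces arranged in a tree satisfy this criterion, whatever the number of contact points. A bead in a corner does not.

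The bound (3.3) is not claimed to be sharp, and it may deteriorate with the size of the system. Our counterexamples use loads that depend on the friction coefficients. They leave open what happens for a non-split system when the load is fixed and friction tends to zero.
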